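# Uniform Improvements of the Min-D Test Against Tree Ordered Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halder, Mondal and Kumar proposed three bootstrap tests for comparing $k\ge2$ normal treatments with a control under unequal variances. In their simulations the Min-D test is usually the best of the three when the treatments are equally effective. We ask whether Min-D can be beaten at all alternatives at once, at a level $\alpha<1/2$. For known variances, an explicit single contrast test is strictly more powerful at every tree ordered alternative, and we find the smallest fraction of the observations with which any test can match Min-D. For unknown variances, the plug-in contrast test keeps this advantage asymptotically, uniformly in the parameters. The main result is an exact comparison for unknown variances. It holds for all sufficiently large samples with positive limiting proportions, and for every $\alpha<1/2$ except one, which is $1/(k+1)$ in balanced designs. We construct a test with the same rejection probability as bootstrap Min-D at every null point and with larger power at every alternative, whatever the variances. For variance ratios in a stated range, its gain at local alternatives does not vanish in the limit.

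## 1 Introduction

An experimenter who compares several new treatments with a placebo can often assume that none of them is worse than the placebo. If $\mu_0$ is the mean response of the control and $\mu_1,\dots,\mu_k$ ($k\ge2$) are those of the treatments, the problem is to test

$$H_0:\mu_0=\mu_1=\dots=\mu_k\quad\text{against}\quad H_1:\mu_i\ge\mu_0\text{ for all }i,\text{ not all equal}. \tag{1.1}$$

The observations are independent, with

$$X_{ij}\sim N(\mu_i,\sigma_i^2),\qquad j=1,\dots,n_i,\quad i=0,\dots,k. \tag{1.2}$$

Throughout, $0<\alpha<1/2$. Let $\bar X_i$ and $S_i^2$ be the sample means and unbiased sample variances, and put

$$D_i=\frac{\bar X_i-\bar X_0}{(S_i^2/n_i+S_0^2/n_0)^{1/2}},\qquad i=1,\dots,k.$$

Halder et al. (2025) studied the likelihood ratio test (LRT) and the tests Max-D and Min-D, which reject for large $\max_iD_i$ and $\min_iD_i$. All three are calibrated by the parametric bootstrap. In their simulations each test has configurations in which it beats the other two. This leaves open whether a fourth test could beat one of them everywhere.

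For known variances, admissibility is governed by convexity of the acceptance region; see Birnbaum (1954), Stein (1956), Matthes and Truax (1967), Eaton (1970), and the account in Owen (2009). These results imply that Max-D and the LRT are then admissible and that Min-D is not. They do not name a better test or measure the loss.

Cohen and Sackrowitz (1992, 1993) treated a common unknown variance. They showed that studentizing an admissible test for an order restriction of rank at least two makes it inadmissible. In that model the null hypothesis has a complete sufficient statistic, on which one can condition.

With unequal unknown variances there is no such statistic. Since $H_0$ lies in the closure of $H_1$, a dominating test must reproduce the null rejection probability exactly, as a function of $k$ unknown variance ratios. Linnik (1968) developed an analytic theory of such exact constraints. Wang and Liu (2026) recently gave optimality statements for two samples, within a class of uniformly valid interval procedures. We know of no earlier result on the admissibility of Min-D in model (1.2).

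The minimum statistic also appears in Laska and Meisner (1989) and Berger (1989). There the null hypothesis is that at least one treatment fails, which is a different problem from (1.1). Single contrast tests for order restrictions go back to Abelson and Tukey (1963), who chose the coefficients by a maximin criterion.

In this paper we improve Min-D in two ways. The first is a simple contrast test, obtained from the inequality of Ehrhard (1983). It dominates Min-D exactly for known variances and asymptotically for unknown variances. The second dominates the bootstrap test exactly, for all unknown variances, once the samples are large and provided that one exceptional level is avoided.

Sect. 2 treats known variances and also locates the crossing of the power curves of Min-D and Max-D. Sect. 3 gives the plug-in contrast test. The exact comparison is stated in Sect. 4 and proved in the Appendix. Sect. 5 revisits the data of Halder et al. (2025).

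## 2 A Single Contrast Test

In this section the variances are known. Write

$$v_i=\sigma_i^2/n_i,\quad \tau_i=(v_0+v_i)^{1/2},\quad Y_i=\bar X_i-\bar X_0,\quad \theta_i=\mu_i-\mu_0,\quad \delta_i=\theta_i/\tau_i .$$

The vector $Z=(Y_i/\tau_i)_{i=1}^k$ is $N(\delta,R)$, where $R_{ij}=\lambda_i\lambda_j$ for $i\ne j$ and $\lambda_i=\sqrt{v_0}/\tau_i$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

Min-D rejects when $\min_iZ_i>d$, where $d=d(v)$ gives size $\alpha$. With $P_0$ denoting the null law, define

$$g_i=P_0(Z_j>d\ \text{for all } j\ne i\mid Z_i=d),\qquad a=\frac{g}{(g^TRg)^{1/2}},\qquad \kappa=\frac{\phi(d)\,(g^TRg)^{1/2}}{\phi(z_\alpha)} . \tag{2.1}$$

The test **Con-D** rejects when $a^TZ>z_\alpha$. Its power is $\Phi(a^T\delta-z_\alpha)$.

**Theorem 1.** *Let the variances be known. Then $0<\kappa<1$, and the following hold.*

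*(i) For every $\delta\in\mathbb R^k$,*

$$P_\delta(\min_iZ_i>d)\le\Phi(\kappa\,a^T\delta-z_\alpha). \tag{2.2}$$

*In particular, Con-D is strictly more powerful than Min-D at every point of $H_1$.*

*(ii) Multiply all sample sizes by $f>0$, that is, replace $v$ by $v/f$. A level $\alpha$ test on the new samples that is at least as powerful throughout $H_1$ as Min-D on the original samples exists if and only if $f\ge\kappa^2$. For $f=\kappa^2$, Con-D is the only such test, up to null sets.*

*Proof.* Ehrhard's inequality states that, for a Gaussian measure $\gamma$, convex sets $A,B$ and $0<t<1$,

$$\Phi^{-1}\gamma(tA+(1-t)B)\ge t\,\Phi^{-1}\gamma(A)+(1-t)\,\Phi^{-1}\gamma(B).$$

Let $F$ be the distribution function of $N(0,R)$. Applied to translates of an orthant, the inequality shows that $\Psi=\Phi^{-1}\circ F$ is concave.

By symmetry, the power of Min-D is $F(\delta-d\mathbf 1)$. Also $\Psi(-d\mathbf 1)=-z_\alpha$ and $\partial_iF(-d\mathbf 1)=\phi(d)g_i$, so that $\nabla\Psi(-d\mathbf 1)=\kappa a$. A concave function lies below its tangent plane, which gives (2.2).

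Now consider $\delta=tRa$. This lies in $H_1$ for $t>0$, because $R$ and $a$ have positive entries. Hold $\sum_i\mu_i/v_i$ fixed. Since $\sum_i\bar X_i/v_i$ is independent of $Z$, the likelihood ratio of the data is $\exp(t\,a^TZ-t^2/2)$. The power of a level $\alpha$ test $\psi$ therefore has derivative

$$E_0[\psi\,a^TZ]\le E_0(a^TZ-z_\alpha)_++\alpha z_\alpha=\phi(z_\alpha) \tag{2.3}$$

at $t=0$, with equality only for Con-D. For Min-D the derivative is $\phi(z_\alpha)\kappa\,a^TRa=\kappa\phi(z_\alpha)$. Hence $\kappa<1$, and (i) follows.

With the new samples, $\delta$ becomes $\sqrt f\,\delta$. If $f\ge\kappa^2$, Con-D matches Min-D by (2.2). Conversely, a matching test has size exactly $\alpha$ by continuity, so its derivative is at least $\kappa\phi(z_\alpha)$. By (2.3) the derivative is at most $\sqrt f\,\phi(z_\alpha)$, with equality only for Con-D. ∎

**Remark 1.** The argument also applies with $R=I$. It then shows that Stouffer's sum of normal scores is strictly more powerful than Wilkinson's largest $p$-value rule at every $\delta\ge0$, $\delta\ne0$. This supplies an explicit improvement of a rule that Birnbaum (1954) showed to be inadmissible.

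**Remark 2.** If $v_1=\dots=v_k$, Con-D compares the average of the treatment means with the control mean. The quantity $\phi(d)\sum_ig_i$ is the null density of $\min_iZ_i$ at $d$. By Nazarov's inequality (Chernozhukov et al. 2017), this density is at most $\sqrt{2\log k}+2$. Hence

$$\kappa^2\le(R_{12}+1/k)\,(\sqrt{2\log k}+2)^2/\phi(z_\alpha)^2 .$$

For equal variances and the usual allocation $n_0=\sqrt k\,n_1$, this gives $\kappa^2=O(k^{-1/2}\log k)$. A vanishing fraction of the data then suffices to match Min-D everywhere.

The same concavity explains the advantage of Min-D over Max-D for equally effective treatments, and shows where it ends.

**Theorem 2.** *Let the variances be known, and let $d_+$ be the critical value of Max-D. At $\delta=t\mathbf 1$, Min-D is strictly more powerful than Max-D for $0<t<d+d_+$ and strictly less powerful for $t>d+d_+$. At the crossing point both tests have power exactly $1-\alpha$.*

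*Proof.* Put $\Psi_1(x)=\Psi(x\mathbf 1)$. Then $\Psi_1(-d)=-z_\alpha$ and $\Psi_1(d_+)=z_\alpha$, so $d+d_+>0$. The two powers are $\Phi(\Psi_1(t-d))$ and $\Phi(-\Psi_1(d_+-t))$, and both equal $1-\alpha$ at $t=d+d_+$. Their difference has the sign of

$$\Gamma(t)=\Psi_1(t-d)+\Psi_1(d_+-t).$$

This function is concave and real analytic, and it vanishes at $0$ and at $d+d_+$. The claim follows unless $\Gamma\equiv0$.

If $\Gamma\equiv0$, then $\Psi_1$ is also convex, hence affine, and $\max_iZ_i$ is normal under $P_0$. The bound $\max_iZ_i\ge Z_1$ on its upper tail forces its variance to be at least $1$. The bound $\max_iZ_i\ge(Z_1+Z_2)/2$ on its lower tail forces its variance to be at most $(1+R_{12})/2<1$. This is a contradiction. ∎

## 3 Bootstrap Min-D and Plug-in Con-D Tests

The variances are now unknown. Put $\hat v_i=S_i^2/n_i$, and let $d^*(v)$ be the $(1-\alpha)$-quantile of $\min_iD_i$ under $H_0$ when the sample means have variances $v$. The bootstrap Min-D test is

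$$\psi_{\rm Min}=\mathbf 1\{\min_iD_i>d^*(\hat v)\}.$$

As is usual in theoretical work, the bootstrap quantile is taken without Monte Carlo error. The competing test needs no resampling.

**Algorithm 1** (plug-in Con-D).

*Step 1.* Compute $\hat v$ and $D=(D_1,\dots,D_k)^T$.

*Step 2.* Compute $d(\hat v)$ and $a(\hat v)$ from Sect. 2, with $\hat v$ in place of $v$.

*Step 3.* Reject $H_0$ if $a(\hat v)^TD>z_\alpha$.

### 3.1 Asymptotic Power

We use Slepian's (1962) inequality in the following form: for normal variables with nonnegative correlations, an orthant probability is at least the product of the marginal probabilities.

**Lemma 1.** *The function $d(v)$ is bounded and continuous, and $c\le a_i(v)\le1$ for some $c=c(k,\alpha)>0$. As $\min_in_i\to\infty$, we have $\sup_v|d^*(v)-d(v)|\to0$. Moreover, $d(\hat v)-d(v)$ and $a(\hat v)-a(v)$ tend to zero in probability, uniformly in $v$.*

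*Proof.* Under $H_0$ we may write $Z_i=\lambda_i\xi_0+(1-\lambda_i^2)^{1/2}\xi_i$, with independent standard normal $\xi_0,\dots,\xi_k$. For every $\lambda\in[0,1]^k$, the law of $\min_iZ_i$ has no atoms and has full support. So $d$ is a continuous function of $\lambda$ on this compact cube.

The ratios $\hat v_i/v_i$ have laws free of $v$ and tend to one. Thus $D_i=Z_i(1+o_P(1))$ uniformly in $v$. Passing to subsequences along which $\lambda$ converges gives $\sup_v|d^*(v)-d(v)|\to0$.

Conditioning on $Z_i$ gives

$$g_i=P\Big(W_j>d\sqrt{\tfrac{1-R_{ij}}{1+R_{ij}}}\ \text{ for all }j\ne i\Big).$$

Here the $W_j$ are standard normal with correlations $\ell_{ij}\ell_{im}$ for $j\neq m$, where $\ell_{ij}\ge0$ and

$$\ell_{ij}^2=\frac{v_0v_i}{v_0v_i+v_0v_j+v_iv_j}.$$

Hence $g_i\ge\Phi(-|d|)^{k-1}$, which bounds $a_i$ from below. The upper bound follows from $a^TRa=1$. Finally, $d$ and $a$ are continuous functions of $(\lambda,\ell)$ on a compact cube, and $(\lambda,\ell)$ is uniformly continuous in $(\log v_i)_i$. ∎

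**Theorem 3.** *Let $k$ be fixed and $\min_in_i\to\infty$. Uniformly over all variances and all means in $H_0\cup H_1$,*

$$P(\text{Con-D rejects})=\Phi(a^T\delta-z_\alpha)+o(1),\qquad E\,\psi_{\rm Min}\le\Phi(\kappa\,a^T\delta-z_\alpha)+o(1).$$

*Proof.* Take any sequence of parameters. Pass to a subsequence along which $\lambda$ and $a$ converge and $\delta$ converges in $[0,\infty]^k$. Write $D_i=(\delta_i+Z_i^0)(1+o_P(1))$, where $Z^0\sim N(0,R)$.

By Lemma 1 and Slutsky's theorem, each test has the same limiting power as its known-variance version. For Con-D with an infinite limit of some $\delta_i$, both limits equal one, since $a_i\ge c$ and $\delta\ge0$. Now apply Theorem 1. ∎

## 4 Exact Size and Power Comparison

Theorem 3 allows small errors in both size and power, so it does not show that bootstrap Min-D is inadmissible at any sample size. The next theorem does. Let $N=\sum_in_i$, and assume that

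$$n_i/N\to\gamma_i>0,\qquad i=0,\dots,k. \tag{4.1}$$

For independent standard normal $\xi_i$, put

$$p(\sigma)=P\big(\sigma_0\xi_0/\sqrt{\gamma_0}<\sigma_i\xi_i/\sqrt{\gamma_i}\ \text{ for all }i\ge1\big).$$

This is the limiting null probability that the control has the smallest sample mean. For $\rho>1$ we use the following condition.

**Condition 1.** $p(\sigma)\ne\alpha$ whenever $1/\rho\le\sigma_i^2/\sigma_0^2\le\rho$ for all $i$.

The condition holds for some $\rho>1$ as soon as $\alpha\ne p(1,\dots,1)$. In a balanced design the excluded value is $1/(k+1)$. By Slepian's inequality, the condition holds for every $\rho$ if $\alpha<2^{-k}$. This covers $\alpha=0.05$ with $k\le4$, the cases simulated by Halder et al. (2025).

**Theorem 4.** *Assume (4.1) and Condition 1. For all sufficiently large $N$ there is a test $\psi_N$ with the following properties.*

*(i) $E\,\psi_N=E\,\psi_{\rm Min}$ under $H_0$, for all variances.*

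*(ii) $E\,\psi_N>E\,\psi_{\rm Min}$ for all variances and all means outside $H_0$, whether tree ordered or not.*

*(iii) Fix variances with $1/\rho<\sigma_i^2/\sigma_0^2<\rho$ for all $i$, and let $\theta=\vartheta/\sqrt N$ with fixed $\vartheta\ne0$. Then*

$$\liminf_{N\to\infty}\,(E\,\psi_N-E\,\psi_{\rm Min})>0 .$$

Parts (i) and (ii) place no restriction on the variances. The test $\psi_N$ is randomized, but the randomization can be drawn from the direction of the control residual vector, which is independent of the sample means and variances.

The proof is in the Appendix. Rejection probability is moved from a point of the rejection region to points of the acceptance region that surround it. Each move is paid for by a shift in the sample variances that keeps every null probability unchanged. These shifts are unbounded and eventually carry mass across the boundary of the test, where it has the wrong sign. A second move, along lines through the origin, removes that mass exactly.

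## 5 An Application to the Headache Data

Halder et al. (2025) compared three psychological treatments with a control. The sample sizes are $23,25,22,28$, and their summary statistics give $D\approx(1.454,\,2.334,\,3.734)$. The figures below are numerical approximations and are not used in any proof.

At $\alpha=0.05$ we find $d(\hat v)\approx0.63$ and $a(\hat v)\approx(0.45,\,0.50,\,0.43)$. The Con-D statistic is about $3.42$, so $H_0$ is rejected.

If the estimates are taken as the true parameters, the normal approximation gives Con-D a power of about $0.96$. The power reported for Min-D is $0.77$. Also $\kappa^2\approx0.84$. With known variances, Con-D would therefore match Min-D at every tree ordered alternative with about 16% fewer patients.

## 6 Concluding Remarks

Min-D is often the best of the three tests for equally effective treatments, but it can be improved at all alternatives simultaneously. Con-D does so exactly for known variances and asymptotically for unknown variances, and it needs no bootstrap. Under (4.1) and Condition 1, the bootstrap test itself is inadmissible in large samples, by a margin that persists in the limit.

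The exact dominating test is not Con-D and is not meant for routine use. We have not computed how large $N$ must be. Small samples and the exceptional level $\alpha=p(1,\dots,1)$ are not settled here.

## Appendix: Proof of Theorem 4

Constants $c,C>0$ do not depend on $N$ or on the point of the sample space, and $N$ is always large. For $y\in\mathbb R^k$, $|y|$ denotes the maximum norm.

### A.1 Reduction

Let $U_i=(n_i-1)\hat v_i$, so that $U_i\sim v_i\chi^2_{n_i-1}$. Put

$$\beta_i=\frac{n_i-3}{2},\qquad \omega(u)=\prod_{i=0}^ku_i^{\beta_i},\qquad \omega_m(u)=\omega(u)(N/u_0)^{m/2}.$$

All functions of $u$ are set to zero outside $(0,\infty)^{k+1}$. Write $w_i=1/v_i$, $W=\sum_{i=0}^k w_i$, $\Sigma=\operatorname{Cov}Y$, $q(y)=y^T\Sigma^{-1}y$ and $\eta=\Sigma^{-1}\theta$. Define

$$\Lambda(f)=\iint f(y,u)\exp\{\eta^Ty-q(y)/2-w^Tu/2\}\,dy\,du .$$

Then

$$E[f(Y,U)/\omega(U)]=c_Yc_Ue^{-q(\theta)/2}\Lambda(f), \tag{A.1}$$

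where $c_Y=\det(2\pi\Sigma)^{-1/2}$ and $c_U$ normalizes $\omega(u)e^{-w^Tu/2}$.

We shall construct $f$ such that

$$|f|\le C\omega,\qquad f\le0\text{ where Min-D rejects},\qquad f\ge0\text{ where it accepts}. \tag{A.2}$$

Then $\psi_N=\psi_{\rm Min}+f/(C\omega)$ takes values in $[0,1]$, and it remains to examine $\Lambda(f)$.

Let $\mathcal U(\rho)=\{u:1/\rho<u_i/u_0<\rho\text{ for all }i\}$. Choose

$$(1+\rho)/2<\rho_1<\rho_2<\rho<\rho_3<\rho_4$$

so that Condition 1 still holds with $\rho_4$. The sign of $d$ at $v_i=\sigma_i^2/\gamma_i$ is that of $p(\sigma)-\alpha$. By Lemma 1, connectedness and compactness, $d^*$ is bounded on $\mathcal U(\rho_4)$, and either $d^*\ge c$ throughout this set or $d^*\le-c$ throughout it.

Put $s(u)=b(u_0/N)^{1/2}$, with $b$ a large constant. For $u\in\mathcal U(\rho_4)$,

$$\text{Min-D rejects if }\min_iy_i>s(u)/100,\text{ and accepts if }\min_iy_i<-s(u)/100. \tag{A.3}$$

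If $d^*\ge c$, it also accepts whenever $\min_iy_i\le0$. If $d^*\le-c$, there is a constant $\varepsilon\in(0,1)$ such that it rejects whenever $|y|\le\varepsilon s(u)$.

### A.2 Two moves that preserve all null probabilities

For $z\in\mathbb R^k$ and $t\in\mathbb R$, let $e(z,t)=(t^2,(z_1+t)^2,\dots,(z_k+t)^2)$. For a nonnegative function $m(u)$, define

$$K_zm(u)=\int_{\mathbb R}m(u-e(z,t))\,dt,\qquad Lm=\int m(u)e^{-w^Tu/2}\,du .$$

The operators $K_z$ commute, and $K_{-z}=K_z$. Completing the square gives $w^Te(z,t)=q(z)+W(t-t_0)^2$ for some $t_0$. Therefore

$$L(K_zm)=A\,e^{-q(z)/2}Lm,\qquad A=(2\pi/W)^{1/2}. \tag{A.4}$$

This identity is an analytic form of the Bartlett–Scheffé device, which uses residuals to imitate differences of means (Scheffé 1943). We also use

$$Hm(u)=K_0^2m(u)=\pi\int_0^\infty m(u-t\mathbf 1)\,dt .$$

On functions of $(y,u)$, these operators act on $u$.

**The exchange move.** Let $r\in\{2,3\}$, let $B_1,\dots,B_r\subset\mathbb R^k$ be cubes of side one, and put $B_0=(B_1+\dots+B_r)/r$. For $z=(z^1,\dots,z^r)\in(\mathbb R^k)^r$, let $z^0$ be the average of the $z^l$, and set

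$$m_z(x)=\omega_{r+2}(x)\,s(x)^{-k(r-1)}\,\mathbf 1\{x\in\mathcal U(\rho)\}\prod_{l=1}^r\mathbf 1\{z^l\in s(x)B_l\}.$$

For $l=0,\dots,r$, define

$$P_l(y,u)=\int_{\{z^l=y\}}\Big(\prod_{0\le j\le r,\ j\ne l}K_{z^j}\Big)m_z(u)\,dz^{(l)} .$$

Here $dz^{(l)}$ is Lebesgue measure on the fibre, normalized so that $dz=dy\,dz^{(l)}$. Put

$$M=\frac1r\sum_{l=1}^rHP_l-HP_0 .$$

By (A.4) and Tonelli's theorem,

$$\Lambda(M)=A^{r+2}\int J(z)\,Lm_z\,dz, \tag{A.5}$$

where

$$J(z)=\Big(\frac1r\sum_{l=1}^re^{\eta^Tz^l}-e^{\eta^Tz^0}\Big)\exp\Big\{-\frac12\sum_{j=0}^rq(z^j)\Big\}.$$

All the integrals are finite by Lemma 2 below. By Jensen's inequality, $\Lambda(M)=0$ if $\eta=0$, and $\Lambda(M)>0$ otherwise.

**The radial move.** For $G(y,u)\ge0$ and a number $\zeta$ with $0<|\zeta|<1$, define

$$Q_\zeta G(y,u)=|\zeta|^{-k}\,K_0K_{\sqrt{1-\zeta^2}\,y/\zeta}\,G(y/\zeta,\cdot)(u),$$

$$\mathcal R_\zeta G(y,u)=\frac{1+\zeta}2HG(y,u)+\frac{1-\zeta}2HG(-y,u)-Q_\zeta G(y,u).$$

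Since $q(\zeta y)+q(\sqrt{1-\zeta^2}\,y)=q(y)$, (A.4) gives

$$\Lambda(\mathcal R_\zeta G)=A^2\!\int\Big(\frac{1+\zeta}2e^{\eta^Ty}+\frac{1-\zeta}2e^{-\eta^Ty}-e^{\zeta\eta^Ty}\Big)e^{-q(y)/2}\,LG(y,\cdot)\,dy. \tag{A.6}$$

This is nonnegative by Jensen's inequality, and it is zero if $\eta=0$.

### A.3 Pointwise bounds

Let $h_l$ be the density of $z^l$ when $z^1,\dots,z^r$ are independent and uniform on $B_1,\dots,B_r$. Each $h_l$, including $h_0$, is bounded and supported on $B_l$.

**Lemma 2.** *Let $j\in\{0,2\}$ and $T=K_0^jP_l$.*

*(a) We have $T\le C\omega_{2-j}$. Moreover, $T(y,u)=0$ unless $u\in\mathcal U(\rho_3)$ and $y\in\lambda s(u)B_l$ for some $\lambda\in(0,1]$.*

*(b) Suppose that $y\notin\lambda s(u)B_l$ for all $\lambda\in(1/2,1]$. Then $T(y,u)\le C2^{-\beta_0}\omega_{2-j}(u)$, and $T(y,u)=0$ unless $u\in\mathcal U(\rho_1)$.*

*(c) If $u\in\mathcal U(\rho_2)$, then*

$$T(y,u)\ge c\,\omega_{2-j}(u)\inf_{1\le\lambda\le1+1/N}h_l(\lambda y/s(u)).$$

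*(d) Fix $\zeta$ and $1<\rho'<\rho''$. Suppose that $0\le G\le B\omega_2$ for a number $B$, and that $G$ vanishes unless $|y|\le s(u)$ and $u\in\mathcal U(\rho')$. Then $Q_\zeta G\le CB\omega$. Moreover, $Q_\zeta G(y,u)=0$ unless $u\in\mathcal U(\rho'')$ and $G(y/\zeta,x)>0$ for some $x\le u$.*

*Proof.* The value $T(y,u)$ is the integral of $m_z(x)$ over $t\in\mathbb R^{r+j}$ and over the fibre. Here $x=u-\Delta$, and $\Delta$ is a sum of $r+j$ vectors $e(\cdot,t_m)$.

The coordinate $x_0=u_0-\sum_mt_m^2$ does not depend on $z$, so neither does $s(x)$. For fixed $t$, the part of the fibre allowed by the cubes therefore has measure

$$s(x)^{k(r-1)}h_l(y/s(x)). \tag{A.7}$$

On this part all $|z^m|\le Cs(u)$. When $x_0>0$, this gives $|\Delta_i-\Delta_0|\le Cu_0/\sqrt N$, and hence

$$\frac{u_i}{u_0}=\frac{x_0}{u_0}\cdot\frac{x_i}{x_0}+\Big(1-\frac{x_0}{u_0}\Big)+O(N^{-1/2}). \tag{A.8}$$

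Thus $x\in\mathcal U(\rho)$ implies $u\in\mathcal U(\rho_3)$. If also $x_0\le u_0/4$, it implies $u\in\mathcal U(\rho_1)$. This proves the support statements in (a) and (b).

Since $x\le u$ coordinatewise,

$$\omega_m(x)\le(x_0/u_0)^{\beta_0-m/2}\,\omega_m(u). \tag{A.9}$$

Also $\beta_0\ge cN$, so

$$\int_{x_0>0}(x_0/u_0)^{\beta_0/2-m/2}\,dt\le C(u_0/N)^{(r+j)/2}$$

for fixed $m$. With (A.7) and $m=r+2$, this proves the bound in (a). In (b) only points with $x_0\le u_0/4$ contribute, and the unused factor $(x_0/u_0)^{\beta_0/2}$ is at most $2^{-\beta_0}$.

For (c), keep only the $t$ with $\sum_mt_m^2\le u_0/N$. Then every $\Delta_i\le Cu_i/N$. So $x\in\mathcal U(\rho)$, $\omega_{r+2}(x)\ge c\,\omega_{r+2}(u)$ and $1\le s(u)/s(x)\le1+1/N$. The claim follows from (A.7).

Part (d) follows from (A.8) and (A.9) in the same way, with two variables $t_m$ and no fibre integral. ∎

### A.4 Positive critical values

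Suppose that $d^*\ge c$ on $\mathcal U(\rho_4)$. Take $r=3$ and

$$B_1=[3,4]\times[-1,0]^{k-1},\quad B_2=[-1,0]\times[3,4]^{k-1},\quad B_3=[-1,0]^k,$$

so that $B_0=[1/3,4/3]^k$.

Let $\chi_0$ be smooth and nonincreasing, equal to $1$ on $[0,1/12]$ and to $0$ on $[1/6,\infty)$. Put $\chi(y,u)=\chi_0(|y|/s(u))$. Differentiating in the direction $\mathbf 1$ shows that $\chi HP_0=HG$, where

$$G=\chi P_0+\pi^{-1}\frac{\partial\chi}{\partial u_0}HP_0\ge0 .$$

We have $\partial\chi/\partial u_0\le C/u_0$, and $G$ vanishes unless $|y|\le s(u)/6$. So Lemma 2(b) applies. It gives $G\le C2^{-\beta_0}\omega_2$, and $G$ vanishes unless $y>0$ and $u\in\mathcal U(\rho_1)$.

Define $f=M+4\mathcal R_{-1/2}G$. Explicitly,

$$f=\tfrac13H(P_1+P_2+P_3)+3HG(-y,u)-(1-\chi)HP_0-4Q_{-1/2}G .$$

By Lemma 2, $|f|\le C\omega$, and every term vanishes unless $u\in\mathcal U(\rho_3)$. We check the signs.

The first two terms are nonzero only where $\min_iy_i\le0$, and there Min-D accepts.

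Where the third term is nonzero, $y$ is a positive multiple of a point of $B_0$ and $|y|>s(u)/12$. Then $\min_iy_i\ge|y|/4>s(u)/48$, so Min-D rejects by (A.3).

By Lemma 2(d), $Q_{-1/2}G\le C2^{-\beta_0}\omega$. This term vanishes unless $u\in\mathcal U(\rho_2)$ and $y\in[-s(u)/12,0]^k$. On that set Min-D accepts, and $HP_3\ge c\,\omega$ by Lemma 2(c). So the last term is absorbed by $\frac13HP_3$ for large $N$. This proves (A.2).

### A.5 Negative critical values

Suppose that $d^*\le-c$ on $\mathcal U(\rho_4)$. Take $r=2$ and

$$B_1=[1,2]\times[-2,-1]^{k-1},\qquad B_2=-B_1,$$

so that $B_0=[-1/2,1/2]^k$.

Put $P=P_0-(P_1+P_2)/2$, so that $M=-HP$. The symmetry $(z^1,z^2)\mapsto(-z^2,-z^1)$ shows that $P$ is even in $y$. Define the running maximum

$$V(y,u)=\sup_{t\ge0}HP(y,u-t\mathbf 1)\ge0 .$$

Along each line in the direction $\mathbf 1$, the function $HP$ is locally absolutely continuous with derivative $\pi P$. Hence $V=HG$, where $G=P_+\mathbf 1\{V=HP\}$. This $G$ is even in $y$ and satisfies $0\le G\le P_0$.

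Define

$$f=M+\mathcal R_\varepsilon G=(V-HP)-Q_\varepsilon G .$$

Lemma 2 gives $|f|\le C\omega$. By parts (a) and (d), $Q_\varepsilon G$ vanishes unless $u\in\mathcal U(\rho_4)$ and $|y|\le\varepsilon s(u)/2$, and there Min-D rejects. Since $V-HP\ge0$, it remains to show that Min-D accepts wherever $V>HP$.

At such a point $(y,u)$ we have $H(P_1+P_2)>0$, because otherwise $HP$ would be nondecreasing along the half-line ending at $u$. By Lemma 2(a), $u\in\mathcal U(\rho_3)$ and $y$ is a positive multiple of a point of $B_1\cup B_2$. Thus $\min_iy_i\le-|y|/2$. If $|y|\ge s(u)/8$, Min-D accepts by (A.3).

We show that $|y|<s(u)/8$ is impossible. In that case Lemma 2(b) gives $u\in\mathcal U(\rho_1)$ and $H(P_1+P_2)\le C2^{-\beta_0}\omega$. The density $h_0$ is bounded below on $[-1/3,1/3]^k$. So Lemma 2(c) gives $HP(y,u)\ge c\,\omega(u)$.

Write $u^t=u-t\mathbf 1$. For $t\ge u_0/2$,

$$HP(y,u^t)\le C\omega(u^t)\le C2^{-\beta_0}\omega(u)<HP(y,u).$$

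For $0\le t\le u_0/2$ we have $|y|<s(u^t)/4$. If $P_1+P_2$ vanishes at $(y,u^t)$, then $P(y,u^t)\ge0$. Otherwise Lemma 2(b) gives $u^t\in\mathcal U(\rho_1)$, and parts (b) and (c) give

$$P(y,u^t)\ge(c-C2^{-\beta_0})\,\omega_2(u^t)>0.$$

So $HP(y,u^t)\le HP(y,u)$ in this range as well. Hence $V=HP$ at $(y,u)$, a contradiction. This proves (A.2).

### A.6 Completion of the proof

In both cases $f$ is the sum of $M$ and a positive multiple of a radial move. By (A.5) and (A.6), $\Lambda(f)=0$ when $\theta=0$, and $\Lambda(f)\ge\Lambda(M)>0$ when $\theta\ne0$. These statements hold for every vector of variances. With (A.1), they prove (i) and (ii).

For (iii), write $c_ULm_z$ as an expectation over $U$, and rescale $z$ by $s(U)$ in (A.5). This gives

$$E\,\psi_N-E\,\psi_{\rm Min}\ge\frac{e^{-q(\theta)/2}}{C}\,E\bigg[\mathbf 1\{U\in\mathcal U(\rho)\}\Big(\frac{A^2N}{U_0}\Big)^{(r+2)/2}c_Ys(U)^k\int_{B_1\times\dots\times B_r}J(s(U)z)\,dz\bigg].$$

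Here $U\to(\sigma_0^2,\dots,\sigma_k^2)\in\mathcal U(\rho)$ in probability, and $N\Sigma$ converges to a positive definite matrix. So $A^2N$, $q(\theta)$ and $c_Ys(U)^k$ have finite positive limits, the last in probability.

Also $s(U)\eta$ converges in probability to a nonzero vector, and $s(U)^2q$ converges to a positive definite form. Therefore $J(s(U)z)$ converges in probability to a limit that is positive for almost every $z$. Fatou's lemma proves (iii). ∎
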